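\documentclass{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Sharp Overparametrization Bounds with Many Outputs]{Sharp Overparametrization Bounds for Linear Convergence of Shallow ReLU Networks with Many Outputs}
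\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Polaczyk and Cyranka proved that a shallow ReLU network with $d_2$ outputs, trained on $N$ sub-Gaussian samples from the LeCun initialization, converges at an exponential rate proportional to its width once the width is $\tilde\Omega(N^{1.25}\sqrt{d_2})$. We determine the optimal exponents in this theorem: it holds at width $\tilde\Omega(N\sqrt{d_2})$ and is false at width $N^{1-\epsilon}\sqrt{d_2}$. We also show that at width $N^{-\epsilon}\sqrt{d_2}$ the network can converge to the zero function, even when its initial output layer alone could be retrained to fit the data.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
A neural network whose hidden layer is somewhat wider than the sample size $N$ can fit arbitrary labels by adjusting its output weights. If only these weights are trained, the problem is convex and splits over the outputs, so the number of outputs plays no role. When the hidden layer is trained too, a convergence proof has to show that training does not destroy the features that were present at initialization.

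Following this route, Nguyen~\cite{nguyen} proved global convergence for shallow ReLU networks of width $\Omega(N^2)$ with a constant number of outputs. Polaczyk and Cyranka~\cite{PC} lowered the exponent and allowed any output dimension $d_2$. Under the LeCun initialization, their Corollary~4.5 and Theorem~5.1 require the width $d_1=\tilde\Omega(N^{1.25}\sqrt{d_2})$. Neither of the two factors by which this exceeds $N$ is needed for the existence of an interpolating network, and one might suspect that both come from the proof.

\subsection{Main Contribution.}
We show that the factor $N^{0.25}$ can be removed and that the remaining product $N\sqrt{d_2}$ is optimal. The main result is the lower bound. It concerns networks polynomially wider than the sample size, whose feature matrix is well conditioned at initialization. We are not aware of an earlier superlinear lower bound for this setting.

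\subsection{Informal statements.}
The inputs are i.i.d.\ sub-Gaussian vectors on a sphere in $\RR^{d_0}$, the labels have norm $O(\sqrt{d_2})$, and both layers are trained from the LeCun initialization. Training is modelled by the differential inclusion (DI) $\dot\theta\in-\partial\calL(\theta)$ for the squared loss. WHP means with probability tending to one as $N\to\infty$.

\begin{theorem}[Informal Corollary~\ref{C:upper}]\label{T:inf1}
If $d_1=\tilde\Omega(N\sqrt{d_2})$, then WHP every solution of the DI satisfies $\calL(\theta(t))\le\calL(\theta_0)e^{-ctd_1}$ for all $t\ge0$.
\end{theorem}

\begin{theorem}[Informal Theorem~\ref{T:lower}]\label{T:inf2}
Let $d_2=N^q$ with $q\ge2$, and let $d_1=N^{1-\epsilon}\sqrt{d_2}$ with $\epsilon>0$ small. There are $\gamma>0$ and admissible data, independent of the initialization, for which WHP every solution satisfies $\calL(\theta(t))\ge d_1/8$ up to time $t=N^{\gamma}/d_1$.
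\end{theorem}

At that time the conclusion of Theorem~\ref{T:inf1} would make the loss smaller than $\exp(-cN^\gamma/2)$. At a smaller width, convergence fails altogether.

\begin{theorem}[Informal Theorem~\ref{T:zero}]\label{T:inf3}
Let $d_1\le N^{-\epsilon}\sqrt{d_2}$. There is an admissible input distribution with two equally likely classes such that, for any labels that are independent of the initialization and vanish on the second class, WHP every solution converges to a local minimum with output zero on the whole sample.
\end{theorem}

We comment on the scope of these results.

\subsection*{Optimality of the exponent.}
For weight variances $\beta_w^2$ and $\beta_v^2=d_1^{-\rho}$, the condition in~\cite{PC} is, up to logarithms, $d_1\ge N$ and $d_1^{1+\rho}\ge d_2N^{2.5}/(d_0\beta_w^2)$. By Corollary~\ref{C:upper} and Theorem~\ref{T:lower}, the number $2.5$ can be replaced by $2$ and by nothing smaller. The same holds for the SGD version of the theorem, see Remark~\ref{R:sgd}.

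\subsection*{Size of the labels.}
The assumptions of~\cite{PC} bound each label separately, while the convergence proofs use only the mean square of the labels. Under the mean square normalization, Theorem~\ref{T:inf2} holds for every $q>0$.

\subsection*{Rate versus convergence.}
Theorem~\ref{T:inf2} shows that the guaranteed rate is lost by a small power of $N$. It does not show that the loss stays positive forever. We prove this stronger failure only in the range of Theorem~\ref{T:inf3}.

\begin{table}[ht]
\centering\small
\caption{Shallow ReLU networks with both layers trained from the LeCun initialization on sub-Gaussian inputs.}
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Outputs}&\textbf{Width}&\textbf{Conclusion}\\
\midrule
\cite{nguyen}&$O(1)$&$\Omega(N^2)$&linear convergence\\
\cite{PC}&$d_2$&$\tilde\Omega(N^{1.25}\sqrt{d_2})$&rate $e^{-ctd_1}$\\
\midrule
Corollary~\ref{C:upper}&$d_2$&$\tilde\Omega(N\sqrt{d_2})$&rate $e^{-ctd_1}$\\
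Theorem~\ref{T:lower}&$d_2=N^q$&$N^{1-\epsilon}\sqrt{d_2}$&this rate can fail\\
Theorem~\ref{T:zero}&$d_2=N^q$&at most $N^{-\epsilon}\sqrt{d_2}$&global convergence can fail\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Work.}
Tracking the smallest singular value of the hidden layer is the method of~\cite{nguyen,PC}. Bounding the length of a trajectory by the decrease of the residual goes back to \L{}ojasiewicz, and was applied to neural networks in~\cite{oymak,song,chatterjee}. Combining the two ideas already gives the order of Theorem~\ref{T:inf1}. Our version adds a monotone quantity that yields the optimal constant.

Among negative results, Swirszcz et al.~\cite{swirszcz} describe local minima at which a sample is inactive on every neuron, and Safran and Shamir~\cite{safran} find spurious minima of small teacher--student networks. Wide networks can fail on one-dimensional inputs with zero initial biases~\cite{holzmueller}, and through early alignment at small initialization~\cite{boursier}. In contrast, Dana et al.~\cite{dana} prove that for a scalar output and $d_0\gtrsim N^2$ every sample keeps an active neuron, so that logarithmic width suffices. In our examples the inputs are nearly orthogonal and the initialization is standard, yet samples lose their active neurons during training.

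\subsection{Organization of this paper}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the matching lower bound, with three technical lemmas deferred to the appendices. Section~\ref{sec:zero} proves convergence to the zero function. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}
We use the notation of~\cite{PC}. The inputs and labels are the rows of $X\in\RR^{N\times d_0}$ and $Y\in\RR^{N\times d_2}$. The parameters are $\theta=(W,V)$ with $W\in\RR^{d_0\times d_1}$ and $V\in\RR^{d_1\times d_2}$. With $\phi(x)=\max(x,0)$, put
\[
H=\phi(XW),\qquad R=Y-HV,\qquad \calL=\tfrac12\|R\|_F^2,\qquad \alpha=\lambda_{min}(HH^T)^{1/2}.
\]
A \emph{solution} is an absolutely continuous curve with $\theta(0)=\theta_0$ and $\dot\theta\in-\partial\calL(\theta)$ a.e., where $\partial$ is the Clarke subdifferential. For a.e.\ $t$ it satisfies
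\begin{equation}\label{eq:DI}
\dot W_{:j}=X^TD_jRV_{j:}^T,\qquad \dot V=H^TR,\qquad \tfrac{d}{dt}\calL=-\|\dot\theta\|^2,
\end{equation}
see~\cite{davis} and \cite[Appendix~A]{PC}. Here $D_j$ is a diagonal matrix of \emph{gates}. A gate equals $1$ at a positive preactivation, equals $0$ at a negative one, and lies in $[0,1]$ at zero. If $z$ is a preactivation with gate $\sigma$, then $\frac d{dt}\phi(z)=\sigma\dot z$ a.e., because $\dot z=0$ a.e.\ on $\{z=0\}$. Solutions extend to $\RR_+$, since $\|\theta(t)-\theta_0\|^2\le t\calL(\theta_0)$. They need not be unique, and our results hold for all of them.

\begin{assumption}\label{A}
Let $N^{\delta_0}\le d_0\le N$ for a fixed $\delta_0>0$.
\begin{enumerate}
\item The rows of $X$ are i.i.d., with norm $\sqrt{d_0}$ and sub-Gaussian norm $O(1)$.
\item The entries of $W_0$ and $V_0$ are independent centered Gaussians with variances $\beta_w^2$ and $\beta_v^2$, independent of $X$.
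\item $\|Y\|_F^2=O(Nd_0d_1d_2\beta_w^2\beta_v^2)$.
\end{enumerate}
\end{assumption}
This is \cite[Assumption~4.1]{PC}, with the bound on each row of $Y$ replaced by its average. The \emph{LeCun initialization} is $\beta_w^2=1/d_0$, $\beta_v^2=1/d_1$, and for it the row bound of~\cite{PC} reads $\|Y_{i:}\|=O(\sqrt{d_2})$. The letters $c,C$ denote positive constants that do not depend on $N$.

\section{A Monotone Quantity for the Differential Inclusion}\label{sec:upper}
The following result holds for arbitrary data and replaces the criterion of \cite[Theorem~3.4]{PC}.

\begin{theorem}\label{T:mono}
Along every solution, $\Upsilon(t)=\alpha(t)^2-\|X\|_{op}\|R(t)\|_F$ is nondecreasing. If $\Upsilon(0)>0$, then $\calL(\theta(t))\le\calL(\theta_0)e^{-2\Upsilon(0)t}$, and the trajectory has length at most $\|R(0)\|_F/\sqrt{\Upsilon(0)}$.
\end{theorem}
\begin{proof}
The solution is constant once $R=0$. Before that time, \eqref{eq:DI} gives $\|\dot V\|_F\ge\alpha\|R\|_F$, whence
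\[
-\tfrac d{dt}\|R\|_F=\frac{\|\dot W\|_F^2+\|\dot V\|_F^2}{\|R\|_F}\ge\frac{2\|\dot W\|_F\|\dot V\|_F}{\|R\|_F}\ge2\alpha\|\dot W\|_F.
\]
By Weyl's inequality, $\frac d{dt}\alpha^2\ge-2\alpha\|X\|_{op}\|\dot W\|_F$. Thus $\dot\Upsilon\ge0$, and $\alpha^2\ge\Upsilon(0)$ at all times. The other claims follow from $\frac d{dt}\calL\le-2\alpha^2\calL$ and $-\frac d{dt}\|R\|_F\ge\alpha\|\dot\theta\|$.
\end{proof}

\begin{remark}
The constant is optimal. Take all dimensions equal to one, $X=W_0=V_0=1$ and $Y=-\eta<0$. Then $\|X\|_{op}\|R(0)\|_F=(1+\eta)\alpha(0)^2$. The solution has $W=V>0$ at all times, so the loss never drops below $\eta^2/2$.
\end{remark}

\begin{corollary}\label{C:upper}
Under Assumption~\ref{A}, let
\[
d_1\ge\max\Big(N,\ \frac{d_2\beta_v^2}{d_0\beta_w^2}N^2\Big)\log^3N.
\]
Then WHP every solution satisfies $\calL(\theta(t))\le\calL(\theta_0)\exp(-c(\delta_0)d_0d_1\beta_w^2t)$ for all $t\ge0$. For the LeCun initialization it suffices that $d_1\ge N\sqrt{d_2}\log^3N$.
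\end{corollary}
\begin{proof}
Let $\lambda=\lambda_{min}(\EE_w[\phi(Xw)\phi(Xw)^T])$ for $w\sim\mathcal N(0,I/d_0)$. WHP $\lambda\ge c(\delta_0)$ and $\|X\|_{op}^2\le CN$, by \cite[Appendix~C and Lemma~4.4]{PC}. For $d_1\ge CN\log^2N/\lambda$ one has WHP $\alpha(0)^2\ge\frac12(\lambda-o(1))d_0d_1\beta_w^2$, by \cite[Theorem~3.2]{oymak}. Markov's inequality gives WHP $\|R(0)\|_F^2\le Nd_0d_1d_2\beta_w^2\beta_v^2\log N$. Hence $\|X\|_{op}\|R(0)\|_F=o(\alpha(0)^2)$, and Theorem~\ref{T:mono} applies.
\end{proof}

\section{Optimality of the Overparametrization Bound}\label{sec:lower}

\begin{theorem}\label{T:lower}
Fix $q>0$ and a sufficiently small $\epsilon>0$, and put $\gamma=\epsilon/2400$. For even $N$ let
\[
d_0=N,\qquad d_2=\lceil N^q\rceil,\qquad d_1=\lceil N^{1-\epsilon}\sqrt{d_2}\rceil,
\]
and use the LeCun initialization. There are random data $(X,Y)$, independent of $\theta_0$ and satisfying Assumption~\ref{A}(1), such that WHP the following holds. One row of $Y$ has norm $\sqrt{d_1}$, the other rows have norm at most $\sqrt{d_2}$, and every solution satisfies
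\[
\alpha(t)^2\le N^{-\gamma}d_1\quad\text{and}\quad\calL(\theta(t))\ge d_1/8\qquad\text{whenever }1\le d_1t\le N^\gamma.
\]
\end{theorem}
These labels satisfy Assumption~\ref{A}(3). If $q\ge2$, then $d_1\le d_2$, so they also satisfy the row bound of~\cite{PC}. Note that $\alpha(0)^2\ge cd_1$ WHP, by the proof of Corollary~\ref{C:upper}.

The construction uses the freedom to concentrate the labels on one output. The weights of that output then grow until the hidden layer learns faster than the output layer. A small component of the labels moves the preactivations of one chosen sample out and almost back, each in the direction given by the sign of its output weight. The sample resists this motion, but it can act only on the neurons on which it is active, and it pushes those down. After the return almost all of its preactivations are negative, and its label in a second output is learned slowly.

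\subsection{The data}
Write $m=d_1$ and $d=N/2$, and set
\[
\Lambda=N^{\epsilon/2},\qquad Z=\Lambda^{1/600},\qquad\delta=Z^{-10},\qquad\kappa=Z^{11}\Lambda^{-1/2}.
\]
Thus $\kappa\delta\sqrt\Lambda=Z$ and $N^\gamma=Z^{1/2}$. We call a quantity \emph{negligible}, and denote it by $\negl$, if it is bounded by $N^{-c}\Lambda^C$ with $c,C$ depending only on $q$, uniformly over the times and solutions considered. Finitely many such bounds occur, and we take $\epsilon$ so small that each is at most $\Lambda^{-10}$.

Let $x_i',x_i''$ be independent uniform unit vectors in $\RR^d$. Each sample is independently \emph{rare} with probability $(\log N)/N$, and \emph{common} otherwise. Put $X_{i:}=\sqrt N x_i$, where
\[
x_i=(x_i',0)\ \text{ if $i$ is common},\qquad x_i=(\kappa x_i',\sqrt{1-\kappa^2}\,x_i'')\ \text{ if $i$ is rare}.
\]
This distribution satisfies Assumption~\ref{A}(1). Let $A\in\RR^{n\times d}$ have as rows the vectors $x_i'$ of the common samples, and set $G=AA^T$ and $K=(I+G)/4$. We index the rare samples by $\ell=0,1,\dots$ and write $g_\ell=Ax_\ell'$, $g=g_0$ and $\mu=g^TKg/\|g\|^2$. Sample $0$ is the chosen one.

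Take an interval of length $\delta$ in $[5.76,6]$ containing the largest number of eigenvalues of $G$. Let $e$ be a uniformly random unit vector in the corresponding spectral subspace. For a constant $c_*\in(0,1]$, fixed in the proof of Proposition~\ref{P:off}, let $\hat y$ be the unit vector in the direction of
\[
e+\delta K(K-\mu+c_*)g.
\]
The first column of $Y$ equals $(m/\sqrt N)\Lambda\hat y$ on the common samples. The entry of sample $0$ in the second column is $\sqrt m$. All other entries are zero.

For a function $\psi$ on $[0,6]$, let $\|\psi\|_{BV}$ be its supremum norm plus its total variation. Call a vector \emph{spread} if it equals $\psi_1(G)e+\psi_2(G)g$ with $\|\psi_1\|_{BV},\|\psi_2\|_{BV}\le C$. The next lemma is proved in Appendix~\ref{A:data}.

\begin{lemma}\label{L:data}
The following holds WHP.
\begin{enumerate}
\item There are between $1$ and $2\log N$ rare samples, $|x_i^Tx_{i'}|\le N^{-1/2}\log N$ for $i\ne i'$, $\|A\|_{op}\le2.42$, and $\|(K-\mu)g\|\ge c$.
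\item $|g^T\psi(G)e|\le\|\psi\|_{BV}\sqrt{\Lambda/N}$ for all $\psi$.
\item Fix $O(N)$ matrices $Q$, determined by $A$, with $\|Q\|_F\le C\log^2N$. Then $\|Qa\|\le\sqrt{\Lambda/N}$ for each of them and all spread $a$. In particular, this bound holds for $\|a\|_\infty$ and $|\one^Ta|/\sqrt n$.
\end{enumerate}
\end{lemma}
We fix data with these properties. Since $\hat y$ is spread, the first column of $Y$ has entries at most $m\Lambda^{3/2}/N\le\sqrt{d_2}$ in absolute value, as required.

\subsection{The rescaled dynamics}
Until the end of the proof, divide $X$ by $\sqrt N$, and multiply $W$ and $V$ by $\sqrt N$, the labels by $\sqrt N/m$, and time by $m$. This leaves $H$ and the first two equations of~\eqref{eq:DI} unchanged, with the output now equal to $HV/m$. We consider $0\le t\le Z$. For a family $v=(v_j)_{j\le m}$ of numbers or vectors, write $\av v=\frac1m\sum_jv_j$ and $\|v\|_m^2=\av{\|v\|^2}$.

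Let $w_j\in\RR^d$ be the first half of $W_{:j}$, let $v_j=V_{j1}$, and put $\vartheta=(w_j,v_j)_j$. Let $z_{\ell j}$ and $\sigma_{\ell j}$ be the preactivations and gates of the rare samples, and restrict $D_j$ to the common samples. Define
\begin{gather*}
f(\vartheta)=\av{v\,\phi(Aw)},\qquad r=\Lambda\hat y-f(\vartheta),\qquad F_\ell=\av{v\,\phi(z_\ell)},\qquad\varphi_\ell=\|\phi(z_\ell)\|_m,\\
J^Ta=\big(v_jA^TD_ja,\ \phi(Aw_j)^Ta\big)_j\quad\text{for }a\in\RR^n.
\end{gather*}
Then \eqref{eq:DI} takes the form
\begin{equation}\label{eq:sys}
\dot\vartheta=J^Tr+\mathfrak b,\qquad\dot z_{\ell j}=\kappa v_jg_\ell^TD_jr-v_j\sigma_{\ell j}F_\ell+\zeta_{\ell j}.
\end{equation}
The term $\mathfrak b$ collects the contributions of the rare samples and of outputs $2,\dots,d_2$. Its $v$-component is $-\sum_\ell F_\ell\phi(z_\ell)$. The term $\zeta_\ell$ collects those of the other rare samples and of outputs $2,\dots,d_2$. We claim that WHP
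\begin{equation}\label{eq:back}
\|\zeta_\ell\|_m=\negl,\qquad\|\mathfrak b\|_m\le\sum_\ell|F_\ell|\big(\varphi_\ell+\kappa\|v\|_m\big)+\negl.
\end{equation}
Indeed, the squared norm of the initial output has mean $N^2d_2/(2m^2)\le\Lambda^4$, so WHP $\|R\|_F\le\Lambda^3$ at all times. For a column $v'$ of $V$ with labels $y'$ and outputs $f'$,
\begin{equation}\label{eq:col}
\tfrac d{dt}\|v'\|_m^2=2(y'-f')^Tf'\le\|y'\|^2/2.
\end{equation}
Hence $\|v\|_m\le\Lambda^2$. The only nonzero label in the second column is now $\eta=\sqrt{N/m}$, which is negligible, so that column of $V$ stays negligible in $\|\cdot\|_m$. The remaining columns solve $\dot v'=-H^THv'/m$, so the operator norm of the matrix they form does not increase. Initially it is WHP at most $2\eta(\sqrt m+\sqrt{d_2})=\sqrt m\,\negl$. If $V'$ denotes $V$ without its first column, the force exerted by outputs $2,\dots,d_2$ on the hidden weights has $\|\cdot\|_m$-norm at most $\|X\|_{op}\|R\|_F\|V'\|_{op}/\sqrt m=\negl$. The interaction between distinct rare samples is negligible by Lemma~\ref{L:data}(1). This proves~\eqref{eq:back}.

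Multiplying the equation for $z_\ell$ by $\phi(z_\ell)$ gives $\frac12\frac d{dt}\varphi_\ell^2+F_\ell^2\le\varphi_\ell(\kappa\|vA^TDr\|_m+\negl)$. Thus, for $t'\le t$,
\begin{equation}\label{eq:phi}
\Big(\varphi_\ell(t)^2+2\int_{t'}^tF_\ell^2\Big)^{1/2}\le\varphi_\ell(t')+\kappa\int_{t'}^t\|vA^TDr\|_m+\negl.
\end{equation}

\subsection{An approximate trajectory}
Put $\sigma_*^2=\hat y^TK\hat y-\frac1{2\pi}$ and $b=(K-\frac1{2\pi})\hat y/\sigma_*$. In the time $\tau=\Lambda t$, let $\Gamma\in\RR$ and $\Psi\in\RR^n$ solve
\begin{equation}\label{eq:ode}
\frac{d\Gamma}{d\tau}=\Psi^T\varrho,\qquad\frac{d\Psi}{d\tau}=\Gamma K\varrho,\qquad\varrho=\hat y-\Gamma\Psi,\qquad\Gamma(0)=0,\quad\Psi(0)=\Lambda^{-1/2}b.
\end{equation}
This is the flow of a two-layer linear network, cf.~\cite{saxe}. Set $p=\sqrt\Lambda K^{-1}(\Psi-\Psi(0))$, and introduce a second clock $s=\int_0^\tau\Gamma^2$. Appendix~\ref{A:ode} proves the following.

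\begin{lemma}\label{L:ode}
With constants independent of $c_*$, the following holds for large $N$.
\begin{enumerate}
\item $\Gamma>0$ for $\tau>0$, and $\|\varrho\|\le e^{-s/4}$. The vectors $\varrho$ and $p/\sqrt\Lambda$ are spread.
\item There is $\tau_0$ with $e^{1.29\tau_0}\le C\sqrt\Lambda$ such that $\Gamma\ge c$ for $\tau\ge\tau_0$. With $E=e^{-1.29(\tau_0-\tau)_+}$,
\[
\Gamma+\Lambda^{-1/2}\le CE,\qquad\dist(\varrho,\RR\hat y)\le C\delta E^2.
\]
\item $\frac\kappa2g^Tp$ equals $ZP(s)$ plus a function that starts at zero and has total variation at most $C\kappa$. Here
\[
|P(s)-P_\infty|\le Ce^{-s/8},\qquad cc_*\le P_\infty\le Cc_*,\qquad\int_1^\infty|P'(s)|\,ds\le C.
\]
For $s\le c$ one has $c\Theta\le P\le C\Theta$, where $\Theta$ is increasing and $\Theta(s)\ge cs$.
\end{enumerate}
\end{lemma}
Part (3) describes the motion out and almost back: $P$ rises to a constant height and ends at a height of order $c_*$.

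Let $w_j^0$, $D_j^0$ and $h_j=\phi(Aw_j^0)$ be the initial weights, gates and features, and put $u_j=\hat y^T(h_j-\av h)/\sigma_*$. The approximate trajectory $\bar\vartheta$ and its residual are
\[
\bar w_j=w_j^0+u_jA^TD_j^0p,\qquad\bar v_j=\sqrt\Lambda\,\Gamma u_j,\qquad\bar r=\Lambda\big(\varrho-\tfrac1n\one\one^T\varrho\big).
\]
By Lemma~\ref{L:data}, $\|\bar r-\Lambda\varrho\|=\negl$ and $\|\bar r\|_\infty\le2\Lambda^{3/2}N^{-1/2}$. Also $\|\bar r\|\le\Lambda\|\varrho\|$ and $\dot{\bar w}_j=\bar v_jA^TD_j^0\Lambda\varrho$. The errors in the other two equations are
\[
\mathfrak f=\Lambda\hat y-f(\bar\vartheta)-\bar r,\qquad\mathfrak d_j=\phi(A\bar w_j)^T\bar r-\dot{\bar v}_j.
\]
For any family $w$, let $\pi_i(w)$ be the fraction of neurons with $|(Aw_j^0)_i|\le|(Aw_j-Aw_j^0)_i|$. Only these neurons can have changed their gate on sample $i$. Appendix~\ref{A:init} proves the following.

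\begin{lemma}\label{L:init}
WHP the following holds for all $\tau\le Z^5$.
\begin{enumerate}
\item $|u_j|,|z_{\ell j}(0)|\le\log N$, $\|z_\ell(0)\|_m\le2$ and $\av{u^2}\le2$. For every $x\ge1/Z$, the fraction of neurons with $|u_j|\le x$ is at most $Cx$.
\item If $\|w-\bar w\|_m\le1$, then $\max_i\pi_i(w)\le C\|w-\bar w\|_m^{2/3}+\negl$ and $\frac1n\sum_i\pi_i(w)=\negl$.
\item $\|g^T(D^0-\frac12I)\bar r\|_m=\negl$.
\item $\int_0^{Z^5}\|\mathfrak f\|^2d\tau=\negl$ and $\int_0^{Z^5}e^{2.42(\tau_0-\tau)_+}\|\mathfrak d\|_m\,d\tau\le\Lambda\delta\log^2N$.
\end{enumerate}
\end{lemma}
We assume these events, together with~\eqref{eq:back} and the event that the first two columns of $V(0)$ have $\|\cdot\|_m$-norm at most $2\eta$. The rest of the argument is deterministic and applies to every solution.

\begin{proposition}\label{P:track}
Let $\Delta=\vartheta-\bar\vartheta$ and $\calD^2=\|\Delta\|_m^2+\int_0^t\|r-\bar r\|^2dt'$. For $\tau\le Z^5$ one has $\calD\le\delta\log^3N$ and $\varphi_\ell\le CZ^{11}$.
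\end{proposition}
\begin{proof}
The value $\calD(0)$ is negligible. By continuity it suffices to prove the bounds for as long as $\calD\le Z^{-9}$. During this time $\|v\|_m\le C\sqrt\Lambda E$. Lemma~\ref{L:ode} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:L1}
\int\|v\|_m\|\bar r\|\,dt\le C\sqrt\Lambda,\qquad\int\|v\|_m\|r-\bar r\|\,dt\le CZ^{5/2}Z^{-9}.
\end{equation}
So $\varphi_\ell\le CZ^{11}$ by~\eqref{eq:phi}. Since $|F_\ell|\le\|v\|_m\varphi_\ell$, \eqref{eq:back} yields
\begin{equation}\label{eq:bsmall}
\|\mathfrak b\|_m\le C\sqrt\Lambda\,EZ^{22}\log N.
\end{equation}

Write $\Delta=(\Delta^w,\Delta^v)$, and let $(\cdot,\cdot)_m$ be the inner product of $\|\cdot\|_m$. Then
\[
\tfrac12\tfrac d{dt}\|\Delta\|_m^2=(r-\bar r)^TJ\Delta+(\Delta,J^T\bar r-\dot{\bar\vartheta})_m+(\Delta,\mathfrak b)_m.
\]
For the first term, $J\Delta=f(\vartheta)-f(\bar\vartheta)+\mathfrak e=-(r-\bar r)+\mathfrak f+\mathfrak e$, where
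\[
\mathfrak e=\av{\Delta^vDA\Delta^w}+\av{\bar v\,[DA\Delta^w-\phi(Aw)+\phi(A\bar w)]}.
\]
The $i$-th entry of the square bracket is at most $|(A\Delta_j^w)_i|$ in absolute value. It vanishes for all but a fraction $\pi_i(w)+\pi_i(\bar w)\le CZ^{-6}$ of the neurons. Applying Cauchy--Schwarz for each $i$, we get $\|\mathfrak e\|\le C\sqrt\Lambda Z^{-3}\|\Delta\|_m\log N$. Hence the first term is at most
\[
-\tfrac12\|r-\bar r\|^2+\Lambda Z^{-5}\|\Delta\|_m^2+\|\mathfrak f\|^2.
\]
For the second term, the two components of $J^T\bar r-\dot{\bar\vartheta}$ are
\[
\Delta^vA^TD\bar r+\bar vA^T(D\bar r-D^0\Lambda\varrho)\qquad\text{and}\qquad(\phi(Aw)-\phi(A\bar w))^T\bar r+\mathfrak d.
\]
By Lemma~\ref{L:init}(2),
\begin{equation}\label{eq:flip}
\|(D-D^0)\bar r\|_m^2\le\|\bar r\|_\infty^2\sum_i\pi_i(w)=\negl.
\end{equation}
So the second term is at most $2.42\Lambda\|\varrho\|\|\Delta\|_m^2+\|\Delta\|_m(\|\mathfrak d\|_m+\negl)$. Altogether,
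\[
\tfrac12\tfrac d{d\tau}\calD^2\le(2.42\|\varrho\|+Z^{-5})\calD^2+\Lambda^{-1}\calD\big(\|\mathfrak d\|_m+\|\mathfrak b\|_m+\negl\big)+\|\mathfrak f\|^2.
\]
Since $\int_\tau^\infty\|\varrho\|\le(\tau_0-\tau)_++C$, Gr\"onwall's lemma gives
\[
\calD\le\frac C\Lambda\int e^{2.42(\tau_0-\tau)_+}\big(\|\mathfrak d\|_m+\|\mathfrak b\|_m\big)\,d\tau+\negl.
\]
The contribution of $\mathfrak d$ is at most $C\delta\log^2N$. By~\eqref{eq:bsmall}, that of $\mathfrak b$ is at most
\[
CZ^{22}\Lambda^{-1/2}(e^{1.13\tau_0}+Z^5)\log N\le CZ^{22}\Lambda^{-0.06}\log N\le\delta.\qedhere
\]
\end{proof}

\subsection{Deactivation of the chosen sample}
\begin{proposition}\label{P:off}
If $c_*$ is a sufficiently small constant, then $\varphi_0\le Z^{-0.45}$ for $Z^5/2\le\tau\le Z^5$.
\end{proposition}
\begin{proof}
We omit the index $\ell=0$ and work on $\tau\le Z^5$.

\emph{Step 1: a scalar equation.} In~\eqref{eq:sys}, replace $\kappa v_jg^TD_jr$ by $\frac\kappa2\bar v_jg^T\Lambda\varrho=\frac\kappa2u_jg^T\dot p$. By Proposition~\ref{P:track}, \eqref{eq:L1}, \eqref{eq:flip} and Lemma~\ref{L:init}(3), the time integral of the $\|\cdot\|_m$-norm of the error is at most $C\kappa$. Next replace $v_jF$ by $\bar v_j\av{\bar v\phi(z)}$. This error has norm at most $C\sqrt\Lambda Z^{11}$ and acts for time at most $Z^5/\Lambda$. Put $\calF=\av{u\,\phi(z)}$. As $ds=\Lambda\Gamma^2dt$, Lemma~\ref{L:ode}(3) gives
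\begin{equation}\label{eq:z}
z_j(s)=z_j(0)+Zu_jP(s)-u_j\int_0^s\sigma_j\calF+\xi_j(s),\qquad\xi(0)=0,\quad\int\|\xi'\|_m\,ds\le Z^{-10}.
\end{equation}
Let $M_j=|z_j(0)|+\sup_s|\xi_j(s)|$, so that $\|M\|_m\le3$. Write $\pm$ for the sign of $u_j$, and put $\beta_j=\mp Z^{-1}\int_0^s\sigma_j\calF$. Then
\begin{equation}\label{eq:beta}
\big|z_j-Z|u_j|(\pm P+\beta_j)\big|\le M_j,\qquad\calF/Z=\av{u|u|\,\phi(\pm P+\beta)}+O(1/Z).
\end{equation}
In particular $|\beta_j'|\le2(|P|+\max_l|\beta_l|)+O(1/Z)$. On bounded intervals of $s$ this implies
\begin{equation}\label{eq:apriori}
\max_j|\beta_j(s)|\le2e^{2s}\int_0^s|P|+o(1).
\end{equation}
For a small constant $c_\circ$, call $j$ \emph{regular} if $M_j\le c_\circ Z|u_j|$. Let $\mathcal I$ be the set of the other neurons. Since $\av{u^2\one_{\mathcal I}}=O(Z^{-2})$, their contribution to $\calF/Z$ is $o(1)$ on bounded intervals.

\emph{Step 2: regular neurons are hardly pushed up.} Let $B(s)$ be the maximum of $\int_0^s(\beta_j')_+$ over regular $j$. Suppose that a regular neuron with $u_j<0$ has $\beta_j'>0$. Then $\calF>0$ and $z_j\ge0$, so $P\le B+c_\circ$ by~\eqref{eq:beta}. Only neurons with $u>0$ contribute positively to $\calF$, whence
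\[
\beta_j'\le\calF/Z\le2\phi(P+B)+o(1)\le4B+3c_\circ.
\]
The case $u_j>0$ is symmetric. Therefore $B(s)\le c_\circ e^{4s}$ on bounded intervals.

\emph{Step 3: regular neurons with $u_j>0$ are pushed down.} By~\eqref{eq:apriori} and Lemma~\ref{L:ode}(3), $\max_j|\beta_j|\le Cs\Theta(s)+o(1)$ for small $s$. So there are constants $s_0,c_1>0$ such that $P-\max_j|\beta_j|\ge c_1$ on $[s_0/2,s_0]$. Since $\av u=0$, Lemma~\ref{L:init}(1) gives $\av{u_+^2}\ge\av{|u|}^2/4\ge c$. By~\eqref{eq:beta}, $\calF/Z\ge c$ on that interval. If $c_\circ<c_1$, every regular neuron with $u_j>0$ has $\sigma_j=1$ there. For these neurons,
\[
\beta_j(s)\le B(s)-c_2\qquad\text{for }s\ge s_0,
\]
where $c_2>0$ depends on neither $c_*$ nor $c_\circ$.

\emph{Step 4: choice of the constants.} Choose $c_*$ so that $P_\infty\le c_2/2$. Then choose a constant $s_1\ge\max(1,s_0)$ such that $|P-P_\infty|\le P_\infty/4$ for $s\ge s_1$. Finally choose $c_\circ<c_1$ so that $c_\circ(1+e^{4s_1})\le P_\infty/4$. For every regular neuron, of either sign,
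\[
\pm P(s)+\beta_j(s_1)+c_\circ\le-P_\infty/2\qquad\text{for all }s\ge s_1.
\]
As $\beta_j$ is constant while $z_j<0$, \eqref{eq:beta} shows that every regular neuron is inactive from $s_1$ on. The clock reaches $s_1$ at $\tau=O(\log N)$.

\emph{Step 5: the other neurons.} On $\mathcal I$ we have $Z|u_j|\le CM_j$, so $\varphi(s_1)\le C\|M\one_{\mathcal I}\|_m$ by~\eqref{eq:beta} and~\eqref{eq:apriori}. For $s\ge s_1$, \eqref{eq:z} gives
\[
\tfrac12(\varphi^2)'\le\varphi\big(Z|P'|\,\|u\one_{\mathcal I}\|_m+\|\xi'\|_m\big)-\calF^2.
\]
Hence $\varphi\le C\|M\one_{\mathcal I}\|_m+Z^{-10}$. A neuron in $\mathcal I$ has $|u_j|\le CZ^{-1}\log N$ or $\sup|\xi_j|\ge1$, so $|\mathcal I|/m\le CZ^{-1}\log N$. Thus $\|M\one_{\mathcal I}\|_m^2\le CZ^{-1}\log^3N$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
For $\tau\ge Z^5/2$ the vector $\bar r$ is negligible. By Proposition~\ref{P:track} there is $t_1\in[Z^5/(2\Lambda),Z^5/\Lambda]$ with
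\[
\|r(t_1)\|\le C\delta\sqrt\Lambda\,Z^{-5/2}\log^3N.
\]
We claim that $\Sigma(t)=\int_{t_1}^t\|J^Tr\|_m$ stays below $\kappa^{-1}Z^{-1/2}=\delta\sqrt\Lambda Z^{-3/2}$ for $t\le Z$. As long as it does, \eqref{eq:phi} gives $\varphi_\ell^2+\int_{t_1}^tF_\ell^2\le CZ^{22}$. Consequently
\[
\|v\|_m\le\|v(t_1)\|_m+\Sigma+\sum_\ell\int_{t_1}^t|F_\ell|\varphi_\ell\le C\sqrt\Lambda,
\]
and $\int_{t_1}^t\|\mathfrak b\|_m^2\le Z^{46}$ by~\eqref{eq:back}. Moreover,
\[
\tfrac d{dt}\|r\|^2=-2(J^Tr,J^Tr+\mathfrak b)_m\le-\|J^Tr\|_m^2+\|\mathfrak b\|_m^2.
\]
Hence $\Sigma\le Z^{1/2}(\|r(t_1)\|+Z^{23})\le C\delta\sqrt\Lambda Z^{-2}\log^3N$. The claim follows by continuity. By~\eqref{eq:phi} and Proposition~\ref{P:off},
\[
\varphi_0(t)\le Z^{-0.4}\qquad\text{for }t_1\le t\le Z.
\]
The row of $H$ belonging to sample $0$ has squared norm $m\varphi_0^2$. This proves the bound on $\alpha$.

Let $v'$ be the second column of $V$, and let $F'=\av{v'\phi(z_0)}$ be the second output at sample $0$. By~\eqref{eq:col}, $\frac12\frac d{dt}\|v'\|_m^2\le\eta F'\le\eta\|v'\|_m\varphi_0$. Since $\int_0^{t_1}\varphi_0\le CZ^{16}/\Lambda\le1$, for $1\le t\le Z^{1/2}$ we obtain
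\[
|F'|\le\varphi_0\|v'\|_m\le\eta Z^{-0.4}(3+Z^{0.1})\le\eta/2.
\]
The corresponding residual is at least $\eta/2$, which is $\sqrt m/2$ in the original units. Thus $\calL\ge m/8$.
\end{proof}

\begin{remark}\label{R:sgd}
Both bounds pass to mini-batch SGD with small steps. For Corollary~\ref{C:upper} one uses \cite[Theorem~5.6]{PC}, whose hypotheses of exponential decay and confinement to a compact set are supplied by Theorem~\ref{T:mono}. For Theorem~\ref{T:lower} one uses the theorem of Bianchi et al.~\cite{bianchi}, localized as in \cite[Appendix~F]{PC}. It states that SGD started in a compact set is uniformly close, on a bounded time interval, to a solution started in that set, with probability tending to one as the step tends to zero outside a null set. Take a compact set of initializations that satisfy Theorem~\ref{T:lower}. With batch size $N_b$ and a small step $h$, the loss then exceeds $d_1/9$ during the first $N^{1+\gamma}/(hN_bd_1)$ iterations. The conclusion of \cite[Theorem~5.1]{PC} would bring it below $1$ within $O(N\log N/(hN_bd_1))$ iterations.
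\end{remark}

\section{Convergence to the Zero Function}\label{sec:zero}
Our second example uses a different effect. Each row of $V_0$ has squared norm about $d_2/d_1$. When this is much larger than $d_1$, the flow removes the random initial output by switching neurons off, before the output layer has time to learn.

Let $X_{i:}=(s_i,a_i)$. The first coordinate $s_i$ equals $1$ (\emph{foreground}) or $s_*=d_0^{-2/3}$ (\emph{background}) with equal probabilities. Given $s_i$, the vector $a_i$ is uniform on the sphere of radius $\sqrt{d_0-s_i^2}$ in $\RR^{d_0-1}$. This distribution satisfies Assumption~\ref{A}(1).

\begin{theorem}\label{T:zero}
Let $N^{\delta_0}\le d_0\le N^{1-\delta_0}$, $d_2\le N^{O(1)}$ and $d_1\le\sqrt{d_2}/d_0^3$, and use the LeCun initialization. Let $(X,Y)$ be independent of $\theta_0$, with $\|Y_{i:}\|\le\sqrt{d_2}$ on the foreground and $Y_{i:}=0$ on the background. Then WHP every solution converges to a local minimum with $H=0$ and $\calL=\frac12\|Y\|_F^2$.
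\end{theorem}
The choice $d_0=\lfloor N^{\epsilon/3}\rfloor$ gives Theorem~\ref{T:inf3}. The width may be any fixed power of $N$. If $d_1\ge N\log^3N$, training only $V$ from the same initialization would WHP reach zero loss.

\begin{proof}
Write $d=d_0$, $m=d_1$, $k=d_2$, $L=\log N$, $\lambda=k/m$ and $\eta=m/\sqrt k\le d^{-3}$. Let $w_j=W_{:j}$, $v_j=V_{j:}^T$ and $h_j=\phi(Xw_j)$, and put
\[
E_{lj}=v_l^Tv_j/\lambda-\one_{l=j},\qquad U_{ij}=Y_{i:}v_j/\lambda,\qquad e_j=U_{:j}-\sum_lE_{lj}h_l.
\]
Then $Rv_j/\lambda=e_j-h_j$. In the time $\tau=\lambda t$, \eqref{eq:DI} becomes
\begin{equation}\label{eq:zero}
w_j'=-X^Th_j+X^TD_je_j,\qquad v_j'=R^Th_j/\lambda.
\end{equation}
Standard tail bounds give WHP $\|X\|_{op}^2\le CN$, $|E_{lj}(0)|\le L/\sqrt k$ and $|U_{ij}(0)|\le L\eta$. They also show that every $w_j(0)$ has norm $1+o(1)$ and first coordinate $o(1)$. Moreover, WHP each of the two classes $I$ satisfies
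\begin{equation}\label{eq:ulln}
\sum_{i\in I}\phi(a_i^Tu)\ge N\|u\|/10\qquad\text{for all }u\in\RR^{d-1}.
\end{equation}
Indeed, for unit $u$ the sum has mean $(1+o(1))N/(2\sqrt{2\pi})$. By symmetrization and contraction, its largest deviation from the mean has expectation $O(\sqrt{Nd})=o(N)$.

\emph{Step 1: the unperturbed neuron.} Let $\bar w_j=(b,u)\in\RR\times\RR^{d-1}$ solve $\bar w_j'=-X^T\phi(X\bar w_j)$ with $\bar w_j(0)=w_j(0)$. This is the gradient flow of the convex function $\frac12\|\phi(Xw)\|^2$, which is minimal at $0$. Hence $\|\bar w_j\|\le2$ and $\|\phi(X\bar w_j)\|\le2/\sqrt\tau$.

The coordinate $b$ is nonincreasing. For $\tau\le c/N$ the neuron moves by at most $1/100$, and \eqref{eq:ulln} for the foreground gives $b'\le-N/20$. So $b\le-c_0$ afterwards, for a constant $c_0>0$. Applying~\eqref{eq:ulln} to the background gives
\[
N\|u\|/10\le\|\phi(X\bar w_j)\|_1+2Ns_*\le2\sqrt{N/\tau}+2Ns_*.
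\]
For $\tau\ge\tau_1=1/(Ns_*^2)$ it follows that $\sqrt d\,\|u\|\le40d^{-1/6}$. All foreground preactivations of $\bar w_j$ are then at most $-c_0/2$.

\emph{Step 2: the perturbation.} We show that at all times and for all indices,
\begin{equation}\label{eq:boot}
|E_{lj}|\le2L/\sqrt k,\qquad|U_{ij}|\le2L\eta,\qquad\|w_j-\bar w_j\|\le1/d.
\end{equation}
Suppose this holds on $[0,T]$, and put $\Theta=\max_j\int_0^T\|h_j\|_1$. After $\tau_1$ the foreground preactivations are at most $-c_0/4$, so $D_jU_{:j}=0$. Hence
\[
\int_0^T\|D_je_j\|_1\le2L\eta(s_*^{-2}+\Theta).
\]
Integrating the first coordinate of $w_j'$ in~\eqref{eq:zero} gives $s_*\Theta\le3+2L\eta(s_*^{-2}+\Theta)$. Thus $\Theta\le4d^{2/3}$ and $\int_0^T\|D_je_j\|_1\le CLd^{-5/3}$. By convexity,
\[
\|w_j-\bar w_j\|\le\sqrt d\int_0^T\|D_je_j\|_1=o(1/d).
\]
Next, $\lambda E_{lj}'=h_l^T(e_j-h_j)+h_j^T(e_l-h_l)$ and $\|e_j-h_j\|_\infty\le C\sqrt d$. So $E_{lj}$ changes by at most $C\sqrt d\,\Theta\eta/\sqrt k=o(1/\sqrt k)$. Finally, $U_{ij}'=h_j^TRY_{i:}^T/\lambda^2$, and the entries of $RY_{i:}^T$ are bounded by $k+C\lambda m\sqrt d\,L\eta\le2k$. So $U_{ij}$ changes by at most $2\Theta\eta^2=o(\eta)$. All inequalities in~\eqref{eq:boot} are therefore strict at $T$, and by continuity they hold forever.

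\emph{Step 3: the limit.} The bounds on $\int\|h_j\|_1$ and $\int\|D_je_j\|_1$ now hold with $T=\infty$. By~\eqref{eq:zero} the trajectory has finite length, and its limit has $H=0$. In a neighborhood of the limit all foreground preactivations are negative, so the loss there is at least $\frac12\|Y\|_F^2$. The limit is thus a local minimum.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}
Under the LeCun initialization, the optimal width in the convergence theorem of~\cite{PC} is $N^{1+o(1)}\sqrt{d_2}$. The square root of the output dimension is needed even for convergence without a rate.

Two questions remain open. First, for convergence without a rate our results place the threshold between $N^{-o(1)}\sqrt{d_2}$ and $N^{1+o(1)}\sqrt{d_2}$. Closing this gap with the construction of Section~\ref{sec:lower} would require deactivating every neuron on the chosen sample, whereas our estimates control the neurons in mean square. Second, Theorem~\ref{T:lower} uses a mixture distribution with $d_0=N$. The threshold may be lower for smaller input dimensions or for uniform inputs on the sphere.

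\appendix

\section{Proof of Lemma~\ref{L:data}}\label{A:data}
The first two claims follow from binomial and spherical tail bounds. The matrix $A$ arises from a matrix with i.i.d.\ $\mathcal N(0,1/d)$ entries by multiplying the rows by factors that are WHP uniformly $1+o(1)$. Since $n/d\to2$, its norm tends to $1+\sqrt2<2.42$. The spectral distribution of $A^TA$ tends to a Marchenko--Pastur law, which has positive density between $(\sqrt2-1)^2$ and $(\sqrt2+1)^2>5.82$. By the pigeonhole principle, $e$ is drawn from a subspace of dimension at least $c\delta N$.

For $i=0,1,2$, the quadratic form $g^TK^ig$ concentrates around $d^{-1}\operatorname{tr}(A^TK^iA)$. These traces converge to the moments of a finite measure that is not supported on one point. Hence $\|(K-\mu)g\|^2$ has a positive limit.

Let $x$ be a uniform unit vector in a space of dimension $d'$, and let $Q'$ be a fixed matrix. Then $\|Q'x\|\le\|Q'\|_F(\log N)/\sqrt{d'}$, except with probability smaller than any power of $N$. Let $\Pi$ range over the spectral projections of $G$ onto half-lines $(-\infty,\lambda]$, of which there are at most $n+1$. Apply the bound to $x=x_0'$ with $Q'=Q\Pi A$, and to $x=e$ with $Q'=Q\Pi$ and $Q'=g^T\Pi$. By summation by parts, $\psi(G)$ is a combination of the projections $\Pi$ whose coefficients have absolute sum at most $\|\psi\|_{BV}$. Parts (2) and (3) follow, since $C\log^3N/\sqrt{\delta N}\le\sqrt{\Lambda/N}$. \qed

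\section{Proof of Lemma~\ref{L:ode}}\label{A:ode}
Put $\iota=\Lambda^{-1/2}$ and $\nu^2=\hat y^TK\hat y$, and let $\Pi$ be the projection onto $\hat y^\perp$. We have $\frac14I\preceq K\preceq2I$. The choice of $e$ gives $\nu\ge1.3-o(1)$, $\sigma_*\ge1$ and $\|\Pi K\hat y\|\le C\delta$.

\emph{Part (1).} By~\eqref{eq:ode}, $d\varrho/d\tau=-(\Gamma^2K+\Psi\Psi^T)\varrho$, so $\|\varrho\|\le e^{-s/4}$. The initial derivative of $\Gamma$ is $\iota\sigma_*>0$. Afterwards $\|\varrho\|<1$, so $\Gamma$ cannot return to zero, and $\hat y^T\Psi>0$. The quantity $\Psi^TK^{-1}\Psi-\Gamma^2$ is conserved, so $\|\Psi\|$ is comparable to $\Gamma+\iota$. Also
\begin{equation}\label{eq:prod}
1-e^{-s/4}\le\Gamma\|\Psi\|\le2,
\end{equation}
which gives $\Gamma\le C$. In the clock $s$ we have $d\Psi/ds=K(\hat y/\Gamma-\Psi)$, that is,
\begin{equation}\label{eq:duhamel}
\Psi(s)=\iota e^{-sK}b+\int_0^sKe^{-(s-s')K}\hat y\,\frac{ds'}{\Gamma(s')}.
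\end{equation}
We verify below that $\int_0^se^{-(s-s')/4}ds'/\Gamma\le C$. Then \eqref{eq:duhamel} shows that $\Psi$, $\varrho$ and $p/\sqrt\Lambda$ are spread.

\emph{Part (2).} Let $\Xi=\nu\Gamma+\hat y^T\Psi$. Then $\Xi(0)=\iota\sigma_*$ and $d\Xi/d\tau=\nu\Xi+O((\Gamma+\iota)^3)$. As long as $\Xi\ge\Xi(0)$, it is comparable to $\Gamma+\iota$. Hence $d\Xi/d\tau\ge1.29\,\Xi$ until the time $\tau_0$ at which $\Xi$ reaches a suitable small constant. This gives $e^{1.29\tau_0}\le C\sqrt\Lambda$ and $\Gamma+\iota\le CE$. Since $\Gamma(\tau_0)\ge c$ and $|d\Gamma/d\tau|\le C$, we have $s(\tau_0)\ge c$. So $\Gamma\ge c$ after $\tau_0$, by~\eqref{eq:prod}. Next,
\[
\frac d{d\tau}\Pi\Psi=\Gamma(\hat y^T\varrho)\Pi K\hat y-\Gamma^2\Pi K\Pi\Psi.
\]
Therefore $\|\Pi\Psi\|\le C\delta\int_0^\tau\Gamma\|\varrho\|\le C\delta E$, and $\|\Pi\varrho\|=\Gamma\|\Pi\Psi\|\le C\delta E^2$.

\emph{Part (3).} Put $\Theta(s)=\int_0^sds'/\Gamma=\int_0^\tau\Gamma$. Then $\Theta(s)\ge cs$, and $\Theta(1)\le C$ by part (2). For $s\ge1$ we have $\Gamma\ge c$ by~\eqref{eq:prod}, and $|d\Gamma/ds|\le Ce^{-s/4}$. This verifies the bound used in part (1). It also shows that $\Gamma$ has a limit $\Gamma_\infty\in[c,C]$, and that $\omega=1/\Gamma-1/\Gamma_\infty$ satisfies $\int_0^\infty e^{s/8}|\omega|\,ds\le C$. By~\eqref{eq:duhamel},
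\[
\frac\kappa2g^Tp=ZP(s)+\frac\kappa2g^TK^{-1}(e^{-sK}-I)b,\qquad P(s)=\int_0^s\frac{\chi(s-s')}{\Gamma(s')}\,ds',\qquad\chi(s)=\frac{g^Te^{-sK}\hat y}{2\delta}.
\]
The second summand has total variation at most $C\kappa$. By Lemma~\ref{L:data}(2), the vector $e$ contributes only $e^{-s/4}\negl$ to $\chi$ and $\chi'$. Hence $|\chi|,|\chi'|\le Ce^{-s/4}$. The definition of $\mu$ gives
\[
2\chi(0)=\|(K-\mu)g\|^2+c_*\mu\|g\|^2+o(1)\ge c,\qquad2\int_0^\infty\chi=c_*\|g\|^2+o(1).
\]
The first relation gives $c\Theta\le P\le C\Theta$ for small $s$. The other claims follow from the second relation and the decomposition $P(s)=\Gamma_\infty^{-1}\int_0^s\chi+\int_0^s\chi(s-s')\omega(s')\,ds'$, with $P_\infty=\Gamma_\infty^{-1}\int_0^\infty\chi$. \qed

\section{Proof of Lemma~\ref{L:init}}\label{A:init}
The data, and hence the solution of~\eqref{eq:ode}, are fixed. For $w\sim\mathcal N(0,I_d)$ put
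\[
\varsigma=\sgn(Aw),\qquad S=\dg(\varsigma),\qquad\tilde h=\phi(Aw)-(2\pi)^{-1/2}\one,\qquad u^\circ=\hat y^T\tilde h/\sigma_*.
\]
A subscript $j$ means evaluation at $w_j^0$. Thus $D_j^0=(I+S_j)/2$ and $u_j=u_j^\circ-\av{u^\circ}$. We write $\odot$ for the entrywise product.

The matrix $\EE\varsigma\varsigma^T$ has entries $\frac2\pi\arcsin G_{il}$. It is a convex combination of entrywise powers of $G$, so its norm is at most $\|G\|_{op}$ by Schur's inequality. The Gaussian Poincar\'e inequality gives $\|\EE\tilde h\tilde h^T\|_{op}\le\|G\|_{op}$. The matrices
\[
Q_1=(G-I)\odot\EE\varsigma\varsigma^T,\qquad Q_2=\EE\tilde h\tilde h^T-K+\tfrac1{2\pi}I
\]
have zero diagonal and off-diagonal entries $O(G_{il}^2)$. We include them in Lemma~\ref{L:data}(3).

\emph{Step 1: concentration.} The variable $u^\circ$ is a centered $C$-Lipschitz function of $w$. By the bound on $Q_2\hat y$, we have $\EE(u^\circ)^2=1+\negl$ and $\|\EE u^\circ\tilde h-b\|=\negl$. Recall that $N/m$ is negligible. WHP the following hold; call their intersection $\Omega$.
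\begin{itemize}
\item $|u_j|,|z_{\ell j}(0)|\le\log N$ and $\|z_\ell(0)\|_m\le2$, by Gaussian concentration.
\item $\av{u^\circ}$, $\av{u^2}-1$ and $\av{uh}-b$ are negligible. This follows from Chebyshev's inequality, as $\av{uh}=\av{u^\circ\tilde h}-\av{u^\circ}\av{\tilde h}$.
\item $\|\av{\varsigma\varsigma^T}\|_{op}\le C$, by the matrix Chernoff inequality.
\item The empirical distribution functions of $(u_j^\circ)_j$, and of $((Aw_j^0)_i)_j$ for each $i$, are uniformly within $N^{-1/3}$ of the true ones, by the Dvoretzky--Kiefer--Wolfowitz inequality.
\end{itemize}
On $\Omega$, any vectors $a,a'$ satisfy
\begin{equation}\label{eq:signs}
\|a'^TSa\|_m=\|\varsigma^T(a'\odot a)\|_m\le C\|a'\|\|a\|_\infty.
\end{equation}
The same bound holds in $L^2$ of the law of $w$. Taking $a=g$ and $a'=\bar r$ proves part (3).

\emph{Step 2: small values of $u$.} Let $\mathbf n=A^T\hat y$, so that $1\le\|\mathbf n\|\le3$, and let $x\in[1/Z,1]$. Then
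\[
\sigma_*\big(u^\circ(w+x\mathbf n)-u^\circ(w)\big)=\tfrac x2\|\mathbf n\|^2+\tfrac x2\hat y^TSG\hat y+\mathfrak r,
\]
where $|\mathfrak r|\le\sum_i|\hat y_i||(G\hat y)_i|\one\{|(Aw)_i|\le\|G\hat y\|_\infty\}$. The last two terms are negligible in $L^1$. The laws of $w$ and $w+x\mathbf n$ are within $2x$ in total variation. With $x'=x/(5\sigma_*)$ we get
\[
\PP(u^\circ\le x')\le\PP\big(u^\circ(w+x\mathbf n)\le x'\big)+2x\le\PP(u^\circ<-x')+2x+\negl.
\]
So $\PP(|u^\circ|\le x')\le3x$. Together with $\Omega$ this proves part (1).

\emph{Step 3: gates.} For a family $w$ let $q_i=\|(Aw-Aw^0)_i\|_m^2$. On $\Omega$ we have $\pi_i(w)\le x+2N^{-1/3}+q_i/x^2$ for every $x>0$. Thus $\pi_i(w)\le2q_i^{1/3}+2N^{-1/3}$. For $w=\bar w$,
\[
(A\bar w_j-Aw_j^0)_i=\tfrac12u_j(Gp+GS_jp)_i,
\]
so $q_i$ is negligible by~\eqref{eq:signs} and Lemma~\ref{L:data}(3). For general $w$ with $\|w-\bar w\|_m\le1$, it follows that $q_i\le2\|w-\bar w\|_m^2+\negl$, while $\sum_iq_i\le C\Lambda$. Part (2) follows, using Jensen's inequality for the average over $i$.

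\emph{Step 4: the kernel.} For a spread vector $a$ put
\[
\omega(a)=(D^0GD^0-K)a=\tfrac14\big(SGa+GSa+S(G-I)Sa\big).
\]
We claim that
\begin{equation}\label{eq:weak}
\sup_{\|a'\|=1}\EE\,(a'^T\omega(a))^2=\negl.
\end{equation}
The first two summands are covered by~\eqref{eq:signs}. The third gives $\varsigma^TB\varsigma$ with $B=\dg(a')(G-I)\dg(a)$, and $\|B\|_F\le CN^{-1/2}\log N$. Its mean $a'^TQ_1a$ is negligible. To bound its variance, let $x=N^{-1/6}$ and replace $\varsigma_i$ by $\tilde\varsigma_i=\max(-1,\min(1,(Aw)_i/x))$. For any vector $a''$ we have $\EE\|(\varsigma-\tilde\varsigma)\odot a''\|^2\le x\|a''\|^2$, so the form changes by at most $C\sqrt x$ in $L^2$. Since $\tilde\varsigma$ is centered, two applications of the Poincar\'e inequality give
\[
\operatorname{Var}(\tilde\varsigma^TB\tilde\varsigma)\le Cx^{-2}\,\EE\|(B+B^T)\tilde\varsigma\|^2\le Cx^{-4}\|B\|_F^2=\negl.
\]
This proves~\eqref{eq:weak}.

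\emph{Step 5: the errors $\mathfrak f$ and $\mathfrak d$.} Fix a time and expand
\[
\phi(A\bar w_j)=h_j+u_jKp+u_j\omega_j(p)+\mathfrak k_j.
\]
The $i$-th entry of $\mathfrak k_j$ is at most $|(A\bar w_j-Aw_j^0)_i|$ in absolute value, and vanishes for all but a fraction $\pi_i(\bar w)=\negl$ of the neurons. By Cauchy--Schwarz, $\|\av{u\mathfrak k}\|$ and $\|\mathfrak k^T\bar r\|_m$ are negligible on $\Omega$. Since $\sqrt\Lambda\Psi=b+Kp$,
\[
\mathfrak f=(\Lambda\varrho-\bar r)-\sqrt\Lambda\,\Gamma\big[\av{uh}-b+(\av{u^2}-1)Kp+\av{u^2\omega(p)}+\av{u\mathfrak k}\big].
\]
Only $\av{u^2\omega(p)}$ remains to be bounded. On $\Omega$ we may replace $u$ by $u^\circ$ in it at negligible cost. The resulting average has a negligible mean, by~\eqref{eq:weak} and Cauchy--Schwarz, and total variance at most $C\Lambda/m$. Hence $\EE[\one_\Omega\|\mathfrak f\|^2]=\negl$.

Next, $\one^T\bar r=0$ and $\dot{\bar v}_j=u_j(b+Kp)^T\Lambda\varrho$. Therefore
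\[
\mathfrak d_j=\Lambda(\tilde h_j-u_j^\circ b)^T\varrho+\Lambda\av{u^\circ}b^T\varrho+(\tilde h_j+u_jKp)^T(\bar r-\Lambda\varrho)+u_j\omega_j(p)^T\bar r+\mathfrak k_j^T\bar r.
\]
All terms but the first are negligible in mean square on $\Omega$. For the first, note that $(\tilde h_j-u_j^\circ b)^T\hat y=0$. Thus
\[
\EE[\one_\Omega\|\mathfrak d\|_m]\le C\Lambda\dist(\varrho,\RR\hat y)+\negl\le C\Lambda\min(\delta E^2,\|\varrho\|)+\negl.
\]
Because $2\cdot1.29>2.42$ and $\|\varrho\|\le e^{-c(\tau-\tau_0)_+}$, the integral of this bound against $e^{2.42(\tau_0-\tau)_+}$ over $[0,Z^5]$ is at most $C\Lambda\delta\log N$. Part (4) follows from Fubini's theorem and Markov's inequality. \qed

\end{document}
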